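# Minimax-Optimal PAC-Bayesian Bounds on Constrained $f$-Entropic Risk Measures for Arbitrary Subgroup Weights and Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained $f$-entropic risk measures, such as the Conditional Value at Risk (CVaR), aggregate the risks of a model on subgroups of the data. Existing PAC-Bayesian bounds for them are centered at the empirical risk measure and degrade when subgroups are small or imbalanced. We determine how well these risks can be certified and minimized by any method. For every reference distribution, vector of subgroup sizes and model complexity, we give an explicit rate and a debiased estimate that satisfies classical and disintegrated PAC-Bayesian bounds at this rate. For the CVaR at any level $\alpha\le 1/2$, the rate is the minimax excess risk up to universal constants, even among improper and randomized learners. For the other nondegenerate measures of the family, the same holds with constants depending only on the measure. Minimizing the empirical risk measure does not attain this rate.

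## 1 INTRODUCTION

Consider a learning task with inputs in $\mathcal X$, outputs in $\mathcal Y$, and a loss $\ell$ with values in $[0,1]$. The space $\mathcal X\times\mathcal Y$ is partitioned into a set $\mathcal A$ of $n$ subgroups, and the data of subgroup $a$ follow an unknown distribution $D_a$. A hypothesis $h$ has the subgroup risks
$$L_a(h)=\mathbb E_{(x,y)\sim D_a}\,\ell(y,h(x)).$$
An average of these risks can hide the subgroups on which $h$ fails. One therefore considers their worst reweighting over a set $E$ of distributions on $\mathcal A$:
$$\mathcal R(h)=\sup_{\rho\in E}\sum_a\rho_aL_a(h).$$

Atbir et al. (2026) take for $E$ an $f$-divergence ball around a reference distribution $\pi$, intersected with the constraint $\rho\le\pi/\alpha$. With $m_a$ examples in subgroup $a$, a prior $P$ and a hypothesis drawn from a posterior $Q_S$, they prove that, with probability at least $1-\delta$,
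$$\mathcal R(h)\le\widehat{\mathcal R}_S(h)+\sqrt{\mathbb E_{a\sim\pi}\frac{\ln^+\frac{dQ_S}{dP}(h)+\ln\frac{2n\sqrt{m_a}}{\delta}}{2\alpha m_a}},\tag{1}$$
where $\widehat{\mathcal R}_S$ is the empirical risk measure. This bound becomes vacuous as subgroups shrink. Their second bound, for one example per subgroup, controls a different quantity, the expectation of $\widehat{\mathcal R}_S(h)$. This leaves a basic question open: *given the weights and the sizes of the subgroups, what is the best guarantee on $\mathcal R$ that any method can offer?*

We answer it for all weights and sizes, without logarithmic gaps. As an illustration, take the CVaR, $2^K$ hypotheses, uniform weights, and $m$ examples split equally. When it is below a constant, the minimax excess risk is of order
$$\sqrt{\frac K{\alpha m}}+\ln\frac1\alpha\left(\sqrt{\frac n{m\ln(e/\alpha+n/K)}}+\frac nm\right).$$
Minimizing $\widehat{\mathcal R}_S$ can instead cost $\sqrt{n/m}$ with only two hypotheses. Reaching the optimum thus requires replacing the empirical risk measure itself. The logarithms matter: when the sizes are random, they decide whether learning is possible with fewer examples than subgroups.

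**Organization of the paper.** Section 2 fixes the setting and discusses earlier work. Section 3 defines the rate, and Section 4 gives the PAC-Bayesian bounds. Section 5 shows that the associated self-bounding algorithm is optimal. Section 6 evaluates the rate for balanced subgroups. Complete proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Additional Notations

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. We write $x_+=\max\{x,0\}$ and $w(G)=\sum_{a\in G}w_a$.

The learning set $S=(S_a)_a$ consists of independent i.i.d. samples from the $D_a$. We treat two sampling schemes, both with known parameters $m_a$.

- **(F) Fixed sizes.** $S_a$ has $m_a\ge1$ examples.
- **(P) Poisson sizes.** The size of $S_a$ is Poisson with mean $m_a>0$, so $S_a$ may be empty.

An i.i.d. sample from a distribution $D$, conditioned on its nonzero subgroup counts, follows (F). This is the setting of (1). If the masses $D(a)$ are known, keeping a Poisson$(m/2)$ number of $m$ i.i.d. examples gives (P) with $m_a=mD(a)/2$, outside an event of probability at most $e^{-m/6}$.

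### 2.2 PAC-Bayes in a Nutshell

We use the standard change of measure (Germain et al., 2009; Rivasplata et al., 2020). Let $X(h,S)>0$ satisfy $\mathbb E_SX(h,S)\le1$ for every $h$, and let $P$ be a prior. With probability at least $1-\delta$ over $S$, all posteriors $Q$ satisfy
$$\mathbb E_{h\sim Q}\ln X(h,S)\le \mathrm{KL}(Q\|P)+\ln(1/\delta).$$
For a learned posterior $Q_S\ll P$, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$,
$$\ln X(h,S)\le\ln\tfrac{dQ_S}{dP}(h)+\ln(1/\delta).$$

### 2.3 Constrained $f$-Entropic Risk Measures in a Nutshell

**Definition 1** (Atbir et al., 2026). Let $\pi$ have full support on $\mathcal A$, let $f$ be convex with $f(1)=0$, and let $\beta\ge0$ and $\alpha\in(0,1]$. The constrained $f$-entropic risk of a vector $\theta\in\mathbb R^{\mathcal A}$ is $\mathcal R(\theta)=\sup_{\rho\in E}\sum_a\rho_a\theta_a$, where $E$ is the set of distributions $\rho$ with
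$$\sum_a\pi_af(\rho_a/\pi_a)\le\beta\qquad\text{and}\qquad\rho_a\le w_a:=\min\{1,\pi_a/\alpha\}\ \text{ for all }a.$$

Thus $\mathcal R(h)$ is the risk of the vector $(L_a(h))_a$. The choice $f=0$ gives the CVaR, denoted $\mathcal C$. When $\alpha\le\min_a\pi_a$, the CVaR is the risk of the worst subgroup.

### 2.4 Related Work

Mhammedi et al. (2020) and Lee et al. (2020) bound risk measures of individual losses. Those losses are observed, whereas subgroup risks are seen only through noise. Subgroup-level objectives appear in Williamson and Menon (2019), Mohri et al. (2019) and Sagawa et al. (2020), who learn from empirical subgroup risks. Monteiro Paes et al. (2023) test whether the CVaR disparity of one fixed model is zero with $O(\sqrt n)$ examples, which does not require estimating it.

The closest results are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of the biases of $n$ coins, each tossed $k$ times. The Wasserstein rate is $1/k$ for $k\lesssim\ln n$, and $1/\sqrt{k\ln n}$ for larger $k$ up to a power of $n$. Both terms reappear in Section 6. In our language, these results concern one fixed hypothesis with equal weights and sizes. Transferring them to the CVaR costs a factor $1/\alpha$, whereas the correct factor is $\ln(1/\alpha)$.

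Jiao et al. (2018) estimate the $L_1$ distance to a known distribution at a rate adapted to it, under conditions on the sample size. Polyanskiy and Wu (2019) characterize the estimation of separable functionals by a modulus of continuity, and their high-confidence bound anticipates the ratio $n/K$.

Our proofs build on the method of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016): estimate a smooth approximation without bias, and obtain lower bounds from priors with matching moments. Matching priors of very different spreads are used in tolerant testing (Canonne et al., 2022).

## 3 THE OPTIMAL RATE

Fix an integer $K\ge1$. It stands for the complexity of the model, measured by a KL divergence or by $\log_2|\mathcal H|$.

**Definition 2.** Let
$$r_1=\max\Big\{\mathcal C(v):\ v\in[0,1]^{\mathcal A},\ \sum_am_av_a^2\le K\Big\}.$$
For $\varepsilon>0$, let
$$\Lambda_a=\ln\Big(e+\frac{\varepsilon\sqrt{1+m_a}}{Kw_a}\Big),\qquad
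\Delta_a=\begin{cases}\max\big\{(m_a\Lambda_a)^{-1/2},\ 1/m_a\big\}&\text{under (F)},\\[1mm] \min\big\{1,\ \Lambda_a^{-1}\ln\big(1+\sqrt{\Lambda_a/m_a}\big)\big\}&\text{under (P)},\end{cases}$$
and $J_a=\varepsilon/\Delta_a+m_a\varepsilon^2$. Let $r_2$ be the value of $\varepsilon$ for which
$$\sum_aw_a\frac{e^{-J_a}}{J_a}=1.\tag{2}$$
The *rate* is $r=r(K)=\min\{1,r_1+r_2\}$.

Each $J_a$ increases continuously from $0$ to $\infty$ with $\varepsilon$, so $r_2$ is well defined.

The term $r_1$ is the largest increase in risk that $K$ nats of information cannot reveal. The term $r_2$ is the price of not knowing which subgroups are the worst. In it, $\Delta_a$ is the resolution at which subgroup $a$ can enter an estimate. This can be much finer than the standard error $m_a^{-1/2}$, because a subgroup of small weight can afford a large variance in exchange for a small bias.

Put $s_a=(1+m_a)^{-1/2}$, $z_a=Kw_as_a/\varepsilon$ and $y_a=\sqrt{\Lambda_a/m_a}$, so that $\Lambda_a=\ln(e+1/z_a)$. Under both schemes,
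$$\frac{s_a}{2\Lambda_a}\le\frac{\min\{1,y_a\}}{2\Lambda_a}\le\min\Big\{1,\frac{\ln(1+y_a)}{\Lambda_a}\Big\}\le\Delta_a\le\min\{1,m_a^{-1/2}\}.\tag{3}$$
Since $z_a\ge e^{-\Lambda_a}$ and $e^{\Lambda_a}\ge2\Lambda_a$, this implies
$$e^{-2\Lambda_a}\le Kw_a\Delta_a/\varepsilon.\tag{4}$$

## 4 PAC-BAYESIAN BOUNDS WITH A DEBIASED RISK MEASURE

### 4.1 The Debiased Risk Measure

We start from a form of the representation of Kusuoka (2001). For $\theta\in[0,1]^{\mathcal A}$ and $u\in[0,1]$, let
$$F_\theta(t)=\sum_a\pi_a(\theta_a-t)_+,\qquad H_\theta(u)=\min_{t\in\mathbb R}\{ut+F_\theta(t)\}.$$
The minimum is attained in $[0,1]$, and $H_\theta(u)$ is the integral of the largest values of $\theta$ over a $\pi$-mass $u$. Let $u_\rho(x)=\pi\{a:\rho_a/\pi_a>x\}$, so that $\int_0^{1/\alpha}u_\rho=1$ for $\rho\in E$.

**Lemma 1.** $\mathcal R(\theta)=\sup_{\rho\in E}\int_0^{1/\alpha}H_\theta(u_\rho(x))\,dx$.

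*Proof.* The identity $\sum_a\rho_a\theta_a=\int\sum_{a:\rho_a/\pi_a>x}\pi_a\theta_a\,dx$ gives "$\le$". Conversely, cut $[0,1]$ into consecutive intervals $I_a$ of length $\pi_a$, in decreasing order of $\theta_a$. Let $\psi$ be the decreasing rearrangement of $\rho/\pi$, and let $\rho'_a=\int_{I_a}\psi$. The integral in the lemma equals $\sum_a\rho_a'\theta_a$, and $\rho'\in E$ by Jensen's inequality. ∎

It therefore suffices to estimate $F_\theta$ for $\theta_a=L_a(h)$. Set $\varepsilon=2r$ and $\tau=800\varepsilon$. If $\tau>1/2$, we use the trivial estimate $1$. Otherwise, call a subgroup *corrected* if
$$z_a\le1\quad\text{and}\quad m_a\varepsilon^2\le\Lambda_a/1000,$$
and *plain* if not.

**Plain subgroups.** Let $\bar\theta_a=\min\{1,m_a^{-1}\sum_{(x,y)\in S_a}\ell(y,h(x))\}$ and $\hat g_a(t)=(\bar\theta_a-t)_+$.

**Corrected subgroups.** Let $g(x)=(\arcsin\sin x)_+=\sum_{k\in\mathbb Z}c_ke^{ikx}$. This periodic function is $1$-Lipschitz, takes values in $[0,2]$, and equals $x_+$ on $[-3,3/2]$. Its derivative has variation $4$ per period, so $|c_k|\le k^{-2}$ for $k\ne0$. Omitting the index $a$ on the left, set
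$$\lambda=\frac{m_a}{10},\qquad b=\frac1{200\Delta_a},\qquad\sigma^2=\frac\tau b,\qquad M=5(\lambda+b).$$
Let $g_\sigma(x)=\mathbb E\,g(x+\sigma Z)$ with $Z$ standard normal.

Take a subsample of $S_a$ of size $N\sim\mathrm{Poisson}(\lambda)$, with losses $\ell_1,\dots,\ell_N$. Under (P), it is obtained by thinning. Under (F), $N$ is drawn independently, and the subsample is needed only when $N\le M\le m_a$. Define
$$\hat\theta=\frac1\lambda\sum_{j\le N}\ell_j,\qquad\phi(k)=\prod_{j\le N}\Big(1+\frac{ik\ell_j}\lambda\Big).$$
The Poisson generating function gives $\mathbb E\phi(k)=e^{ik\theta_a}$. We use this to remove the bias at all frequencies up to $b$:
$$\hat g_a(t)=\mathbf 1\{N\le M\}\Big[g_\sigma(\hat\theta-t)+\sum_{0<|k|\le b}c_ke^{-\sigma^2k^2/2}e^{-ikt}\big(\phi(k)-e^{ik\hat\theta}\big)\Big].\tag{5}$$

**The estimate.** Let $\hat F=\sum_a\pi_a\hat g_a$ and $\hat H(u)=\min_{t\in[0,2]}\{ut+\hat F(t)\}$. Substitute $\hat H$ for $H_\theta$ in Lemma 1, clip the result to $[0,1]$, and average over the subsampling. This defines $\widetilde{\mathcal R}_{S,K}(h)$. For the CVaR, one may replace the supremum by $\hat H(\alpha)/\alpha$, with the same proof.

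### 4.2 The Bounds

**Proposition 1.** *For any constrained $f$-entropic risk measure, under (F) or (P), for any distributions $D_a$, any $h$ and any $K$,*
$$\mathbb E_S\exp\Big(\frac{cK}{r(K)}\big|\widetilde{\mathcal R}_{S,K}(h)-\mathcal R(h)\big|\Big)\le e^{CK}.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *For any constrained $f$-entropic risk measure, under (F) or (P), for any distributions $D_a$, any prior $P$ and any $\delta\in(0,1]$, the following bounds hold.*

***Classical PAC-Bayes.*** *With probability at least $1-\delta$ over $S$, for all $K$ and all $Q$,*
$$\mathbb E_{h\sim Q}\big|\mathcal R(h)-\widetilde{\mathcal R}_{S,K}(h)\big|\le C\,r(K)\Big(1+\frac{\mathrm{KL}(Q\|P)+\ln\frac1\delta}K\Big).$$

***Disintegrated PAC-Bayes.*** *For any learned posterior $Q_S\ll P$, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$, for all $K$,*
$$\big|\mathcal R(h)-\widetilde{\mathcal R}_{S,K}(h)\big|\le C\,r(K)\Big(1+\frac{\ln^+\frac{dQ_S}{dP}(h)+\ln\frac1\delta}K\Big).$$

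*Proof.* With the constants of Proposition 1, apply Section 2.2 to
$$X=\sum_{K\ge1}\exp\Big(\frac{cK}{r(K)}\big|\widetilde{\mathcal R}_{S,K}(h)-\mathcal R(h)\big|-(C+1)K\Big).\qquad∎$$

We may choose $K$ after seeing the data. Taking it to be the numerator rounded up gives a width of order $r(K)$.

**Comparison with (1).** Cauchy–Schwarz gives $r_1^2\le K\sum_aw_a/m_a$, and $J_a\ge m_a\varepsilon^2$ gives $r_2^2\le\sum_aw_a/m_a$. Hence
$$r(K)\le2\sqrt{\mathbb E_{a\sim\pi}\frac K{\alpha m_a}}.$$
Up to a constant, Theorem 1 is never wider than (1), and it is two-sided.

## 5 AN OPTIMAL SELF-BOUNDING ALGORITHM

The classical upper bound on $\mathbb E_{h\sim Q}\mathcal R(h)$ is minimized by the posterior
$$\frac{dQ_S}{dP}(h)\propto\exp\Big(-\frac{K\,\widetilde{\mathcal R}_{S,K}(h)}{C\,r(K)}\Big).$$
Using both sides of Theorem 1, with probability at least $1-\delta$,
$$\mathbb E_{h\sim Q_S}\mathcal R(h)\le\inf_Q\Big\{\mathbb E_{h\sim Q}\mathcal R(h)+2C\,r(K)\Big(1+\frac{\mathrm{KL}(Q\|P)+\ln\frac1\delta}K\Big)\Big\}.\tag{6}$$

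To see whether another method can do better, fix the risk measure, the scheme and the $m_a$, and define
$$\mathfrak M(K)=\sup_{\mathcal X,\mathcal Y,\ell,\ |\mathcal H|\le2^K}\ \inf_{\hat h}\ \sup_{(D_a)}\ \mathbb E\Big[\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)\Big].$$
The learner may output any predictor. It may lie outside $\mathcal H$, depend on the subgroup, or be randomized, in which case $L_a$ is averaged over its randomness.

**Theorem 2.** *Under (F) or (P), for any $\pi$, any $(m_a)_a$ and any $K\ge1$:*

1. *Every constrained $f$-entropic risk measure satisfies $\mathfrak M(K)\le C\,r(K)$.*
2. *The CVaR at any level $\alpha\le1/2$ satisfies $\mathfrak M(K)\ge c\,r(K)$.*
3. *If $E$ contains all distributions with $\max_a|\rho_a/\pi_a-1|\le\gamma$ for some $\gamma\in(0,1]$, then $\mathfrak M(K)\ge c\,\alpha^2\gamma^2\,r(K)$.*

*The lower bounds already hold for binary classification with the zero-one loss.*

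*Proof.* For item 1, take $P$ uniform, output $h\sim Q_S$, and integrate (6) over $\delta$. Items 2 and 3 are proved in Appendix B. There, the learner faces $K$ choices between two predictions whose subgroup risks have the same low-order moments but different tails. ∎

The condition in item 3 holds with some $\gamma=\gamma(f,\alpha,\beta)>0$ whenever $\alpha<1$, $\beta>0$ and $f$ is finite near $1$. It excludes the linear case $E=\{\pi\}$.

Item 1 uses nothing but Theorem 1. In the cases of items 2 and 3, therefore, no estimate satisfies Theorem 1 with a rate of smaller order.

## 6 BALANCED SUBGROUPS

**Corollary 1.** *Let $\pi$ be uniform, $m_a=m/n$, $1/n\le\alpha\le1/2$ and $\bar\Lambda=\ln(e/\alpha+n/K)$. For the CVaR,*
$$\mathfrak M(K)\asymp\min\Big\{1,\ \sqrt{\frac K{\alpha m}}+\ln\frac1\alpha\Big(\sqrt{\frac n{m\bar\Lambda}}+\frac nm\Big)\Big\}\quad\text{under (F)},$$
$$\mathfrak M(K)\asymp\min\Big\{1,\ \sqrt{\frac K{\alpha m}}+\frac{\ln(1/\alpha)}{\bar\Lambda}\ln\Big(1+\sqrt{\frac{n\bar\Lambda}m}\Big)\Big\}\quad\text{under (P)}.$$

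*Proof.* See Appendix C. ∎

**The empirical risk measure is suboptimal.** Take $\alpha=1/2$ and $k$ examples per subgroup, and let $n\to\infty$. Let the losses of $h_1$ be fair coin flips, and let $h_2$ have constant loss $1/2+1/(4\sqrt k)$. Then
$$\widehat{\mathcal R}_S(h_1)\to\tfrac12+\mathbb E\big|\mathrm{Bin}(k,\tfrac12)/k-\tfrac12\big|\ge\tfrac12+\tfrac1{\sqrt{8k}}$$
by Khintchine's inequality. Minimizing $\widehat{\mathcal R}_S$ selects $h_2$ and loses $1/(4\sqrt k)$, while the minimax excess risk is of order $1/k$. With many subgroups, debiasing reduces the number of examples needed in each from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

**Random sizes beat equal sizes.** Fix $K$ and $\alpha$. With exactly one example per subgroup, no method is consistent. With one example per subgroup on average, the rate under (P) is $\ln\ln n/\ln n$. With $m=n^{1-q}$, $q\in(0,1)$ and $n$ large, it is of order $\min\{1,q\ln(1/\alpha)\}$. A small excess risk $\varepsilon$ thus costs $n^{1-\Theta(\varepsilon/\ln(1/\alpha))}$ examples, and most subgroups are never observed.

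## 7 CONCLUSION

We determined the minimax rate for certifying and minimizing constrained $f$-entropic risk measures, for arbitrary subgroup weights and sizes. A debiased PAC-Bayesian bound attains it.

Our constants are large, and we make no claim about numerical performance. Beyond the CVaR, the optimal dependence on $(f,\alpha,\beta)$ remains open. The gain under (P) also uses the expected subgroup sizes, and it would be useful to know how much of it survives when they are unknown.

## A PROOF OF PROPOSITION 1

The claim is trivial if $\tau>1/2$, so assume $\varepsilon=2r\le1/1600$. Then $r_1<\varepsilon/2$, and the sum in (2) is at most $1$. Let $\eta=c_1K/\varepsilon$, where $c_1\le1$ is a small universal constant. We often omit the index $a$.

### A.1 The Two Kinds of Subgroups

By (3), $J\le2\varepsilon\max\{\Lambda,\sqrt{m_a\Lambda}\}+m_a\varepsilon^2$. Therefore
$$m_a\varepsilon^2>\Lambda/1000\quad\Longrightarrow\quad J\le65\,m_a\varepsilon^2.\tag{7}$$
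A corrected subgroup satisfies
$$J\le\Lambda/8,\qquad J\le2\varepsilon/\Delta=\tau b/2,\qquad z\le4e^{-\Lambda},\qquad w_a=\pi_a/\alpha.\tag{8}$$
The first claim follows from the bound on $J$ above. The second uses $1/\Delta\ge\min\{m_a,\sqrt{m_a\Lambda}\}\ge m_a\varepsilon$, and the third uses $z\le1$. For the last, suppose that $w_a=1$. Then $x=\varepsilon\sqrt{1+m_a}\ge1$, so $m_a\varepsilon^2\ge x^2/2\ge\ln(e+x)/4\ge\Lambda/4$, a contradiction.

### A.2 Plain Subgroups

Let $\xi_a=|\bar\theta_a-\theta_a|$ and $U=\sum_{a\text{ plain}}w_a(\xi_a-\tau)_+$.

**Lemma 2.** $\ln\mathbb Ee^{\eta U}\le CK$.

*Proof.* Let $\Gamma_a=\min\{1,Kw_a/(m_a\varepsilon)\}$. We first show that
$$\sum_{a:\Gamma_a>\varepsilon}w_a\Gamma_a<\varepsilon/2.\tag{9}$$
If not, take an inclusion-minimal $G\subseteq\{a:\Gamma_a>\varepsilon\}$ with $\Sigma:=\sum_Gw_a\Gamma_a\ge\varepsilon/2$. Either $G$ is a singleton or $\Sigma<\varepsilon$. In both cases $w(G)\le1$. The vector $v=\frac\varepsilon{2\Sigma}\Gamma\mathbf 1_G$ then satisfies $\mathcal C(v)\ge\sum_Gw_av_a=\varepsilon/2$ and $\sum_am_av_a^2\le K\varepsilon/(4\Sigma)\le K$. This contradicts $r_1<\varepsilon/2$.

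We have $\xi\le1$ and $\mathbb P(\xi>x)\le2e^{-m_ax^2/3}$, by Hoeffding's inequality under (F) and Bernstein's under (P). Consider a plain subgroup.

*Case $\Gamma\le\varepsilon$.* Here $\eta w\le Kw/\varepsilon\le m_a\varepsilon\le m_a\tau/3$. The premise of (7) holds. This is clear if $z\le1$, and if $z>1$ then $\sqrt{m_a}<m_a\varepsilon$ and $\Lambda<2$. Hence $J\le m_a\tau^2/3$, and
$$\mathbb Ee^{\eta w(\xi-\tau)_+}-1\le2\eta w\int_0^\infty e^{m_a\tau x/3-m_a(\tau+x)^2/3}dx\le\frac{6\eta w}{m_a\tau}e^{-m_a\tau^2/3}\le2\eta\tau w\frac{e^{-J}}J.$$

*Case $\Gamma>\varepsilon$.* Here $s\le32\Gamma$: if $z>1$ then $\Gamma\ge s$, and otherwise $m_a\varepsilon^2>1/1000$. Since $\xi$ is bounded and sub-Gaussian,
$$\ln\mathbb Ee^{\eta w\xi}\le C\eta w\min\{1,\ m_a^{-1/2}+\eta w/m_a\}\le C\eta w\Gamma.$$

Summing over the independent subgroups, with (2) and (9), proves the lemma. ∎

### A.3 Corrected Subgroups

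Under (F), extend $S_a$ by fictitious i.i.d. examples so that $\hat\theta$ and $\phi$ are always defined. Note that
$$\mathbb E\big[(1+b/\lambda)^N\mathbf 1\{N>M\}\big]\le e^{-M}\,\mathbb E\big(e(1+b/\lambda)\big)^N\le e^{-2(\lambda+b)}.\tag{10}$$

**Lemma 3.** *For a corrected subgroup and $t\in[0,2]$,*
$$(\theta_a-t-\tau)_+-C\varepsilon\frac{e^{-J}}J\le\mathbb E\hat g_a(t)\le(\theta_a-t+\tau)_++C\varepsilon\frac{e^{-J}}J.$$

*Proof.* There are three errors. First, the mean of the bracket in (5) differs from $g_\sigma(\theta_a-t)$ only at frequencies $|k|>b$. The difference is at most
$$2\sum_{|k|>b}k^{-2}e^{-\sigma^2b^2/2}\le8e^{-\tau b/2}/b.$$
Second, the bracket is bounded by $9(1+b/\lambda)^N$ in absolute value. By (10), the indicator changes the mean by at most $9e^{-2b}\le9e^{-\tau b/2}/b$.

Third, clipping $\sigma Z$ to $[-\tau,\tau]$ changes $g_\sigma$ by at most $\mathbb E(|\sigma Z|-\tau)_+\le2e^{-\tau b/2}/b$. After clipping, the value at $x\in[-2,1]$ lies between $(x-\tau)_+$ and $(x+\tau)_+$.

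Finally, $e^{-\tau b/2}/b\le400\,\varepsilon e^{-J}/J$ by (8). ∎

Let $U'=\sup_{t\in[0,2]}\big|\sum_{a\text{ corrected}}w_a(\hat g_a(t)-\mathbb E\hat g_a(t))\big|$. A union bound over $t$ would lose a logarithm, so we compare with Brownian motion.

**Lemma 4.** $\ln\mathbb Ee^{\eta U'}\le CK$.

*Proof.* Say that a continuous function $\psi$ on $[0,2]$ has *size at most $v$* if $|\psi(0)|\le v$ and
$$|\psi(t')-\psi(t)|^2\le v^2(\omega(t')-\omega(t))\qquad(t<t')$$
for some nondecreasing $\omega:[0,2]\to[0,1]$. Sizes are subadditive, by Cauchy–Schwarz. If $|\psi(0)|$ and the variation of $\psi$ are at most $v$, then so is its size.

*Step 1: a maximal inequality.* Let $\psi_a$ be independent bounded random functions of sizes at most $v_a$, and let $V^2=\sum_av_a^2$. Let $X=\sum_aZ_a\psi_a$ with independent standard normal $Z_a$. By symmetrization,
$$\mathbb E\exp\Big(\sup_t\Big|\sum_a(\psi_a-\mathbb E\psi_a)\Big|\Big)\le\mathbb E\exp\big(3\sup_t|X|\big).$$
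Given the $\psi_a$, the increments of $X$ are dominated by those of a Brownian motion at the times $\sum_av_a^2\omega_a(t)\le V^2$. The Sudakov–Fernique inequality gives $\mathbb E\sup|X|\le3V$. Also $\operatorname{Var}X(t)\le4V^2$. By Gaussian concentration, the right side above is at most
$$\mathbb Ee^{9V+18V^2}\le C\,\mathbb Ee^{CV^2}.$$

*Step 2: the size of $\hat g_a-g_\sigma(\theta_a-\cdot)$.* Let $\xi'=\min\{1,|\hat\theta-\theta_a|\}$ if $N\le M$, and $\xi'=1$ otherwise. By Bernstein's inequality and (10), $\mathbb P(\xi'>x)\le3e^{-\lambda x^2/3}$. As $\xi'\le1$, the variable $\xi'/s$ is sub-Gaussian with a universal constant. The function
$$t\mapsto\mathbf 1\{N\le M\}\,g_\sigma(\hat\theta-t)-g_\sigma(\theta_a-t)$$
has supremum norm and variation at most $4\xi'$, since $|g_\sigma'|\le1$ and $g_\sigma'$ has variation at most $4$ per period.

It remains to treat the trigonometric polynomial $p$ in (5), when $N\le M$ and $b\ge1$. Let $B=(1+b^2/(2\lambda^2))^M$. From $|1+ix-e^{ix}|\le x^2/2$ and convexity in $k^2$,
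$$|\phi(k)-e^{ik\hat\theta}|\le\Big(1+\frac{k^2}{2\lambda^2}\Big)^M-1\le\frac{k^2}{b^2}B\qquad(|k|\le b).$$
The coefficients of $p$ are thus at most $B/b^2$. Hence $|p(0)|\le2B/b$, and Parseval's identity gives $\int_0^2(bp^2+p'^2/b)\le CB^2/b^2$. Moreover,
$$|p(t')-p(t)|^2\le8\int_t^{t'}\big(bp^2+p'^2/b\big).$$
For $t'-t\le1/b$ this is Cauchy–Schwarz. Otherwise it follows from $\sup p^2\le b\int p^2+2\int|pp'|$ on $[t,t']$. So $p$ has size at most $CB/b\le CBs$.

To bound $B$, use $(1+x)\ln(1+x^2/2)\le4x\ln(1+x)$, which gives $\ln B\le20b\ln(1+b/\lambda)$. Since $b\ge1$ forces $\Delta<1$, (3) gives $b\le\Lambda/(200\ln(1+y))$. Then $b/\lambda\le y^2/\ln(1+y)\le y(1+y)$, so $\ln(1+b/\lambda)\le2\ln(1+y)$. We conclude that $B\le e^{\Lambda/5}$.

*Step 3: summation.* Apply Step 1 with $v_a=\eta w_a(4\xi_a'+Ce^{\Lambda_a/5}s_a)$. Since $\eta w_as_a=c_1z_a\le c_1$, for $c_1$ small enough we obtain
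$$\ln\mathbb Ee^{\eta U'}\le C+C\sum_{a\text{ corrected}}z_a^2e^{\Lambda_a/2}.$$
By (3) and (8),
$$z^2e^{\Lambda/2}\le4e^{-\Lambda/2}\cdot\frac{2\Lambda Kw\Delta}\varepsilon\le CKw\frac{e^{-J}}J.$$
These terms sum to at most $CK$. ∎

### A.4 Conclusion of the Proof

Let $\theta'$ equal $\bar\theta$ on plain subgroups and $\theta$ on corrected ones. Since $\rho\le w$ on $E$, we have $|\mathcal R(\theta')-\mathcal R(\theta)|\le\tau+U$. By Lemma 3, (2) and (8), for all $t\in[0,2]$,
$$F_{\theta'}(t+\tau)-\alpha(U'+C\varepsilon)\le\hat F(t)\le F_{\theta'}(t-\tau)+\alpha(U'+C\varepsilon).$$
It follows that $|\hat H(u)-H_{\theta'}(u)|\le u\tau+\alpha(U'+C\varepsilon)$. By Lemma 1, the estimate before clipping and averaging is within $\tau+U'+C\varepsilon$ of $\mathcal R(\theta')$.

Its total error is therefore at most $U+U'+C\varepsilon$. The variables $U$ and $U'$ are independent, so Lemmas 2 and 4 give the claimed moment bound. Clipping preserves this bound, and so does averaging, by Jensen's inequality. ∎

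## B PROOF OF THE LOWER BOUNDS IN THEOREM 2

### B.1 The Term $r_1$

**Lemma 5.** *If $v\in[0,1]^{\mathcal A}$ and $\sum_am_av_a^2\le K$, then $\mathfrak M(K)\ge\mathcal R(v)/16$.*

*Proof.* We use Assouad's method. Place consecutive intervals of lengths $m_av_a^2$ in $[0,K]$, and let $p_{al}$ be the fraction of interval $a$ lying in $[l-1,l]$. If $v_a=0$, take any distribution $p_{a\cdot}$. Then $\sum_am_av_a^2p_{al}\le1$ for each $l$.

Let $V$ be uniform on $\{0,1\}^K$. In subgroup $a$, draw $l\sim p_{a\cdot}$. Output the example $((a,l),V_l)$ with probability $(1+v_a)/4$, the example $((a,l),1-V_l)$ with probability $1/4$, and $((a,0),0)$ otherwise. The class consists of the $2^K$ hypotheses $h_V$, which predict $V_l$ at $(a,l)$ and $0$ at $(a,0)$.

The correct hypothesis has risk $1/4$ in every subgroup. A predictor that outputs $1-V_l$ at $(a,l)$ with probability $q_{al}$ has $L_a\ge\frac14+\frac{v_a}4\sum_lp_{al}q_{al}$. Flipping $V_l$ changes the law of $S$ by a KL divergence of at most $\sum_am_ap_{al}v_a^2/4\le1/4$. Pinsker's inequality gives $\mathbb Eq_{al}\ge1/4$. Convexity and monotonicity of $\mathcal R$ finish the proof. ∎

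Thus $\mathfrak M\ge r_1/16$ for the CVaR. In general $\mathfrak M\ge\alpha r_1/16$, since $\mathcal R(v)\ge\sum_a\pi_av_a\ge\alpha\,\mathcal C(v)$ for $v\ge0$.

From now on, $\varepsilon=\min\{1,r_2\}$, so the sum in (2) is at least $1$. It remains to prove the lower bounds with $\varepsilon$ in place of $r$.

### B.2 Priors with Matching Moments

Fix a subgroup. Let $\mathsf P_u$ be the law of the tosses of a coin with heads probability $1/2+u$. We call $u$ its bias. The number of tosses is $m_a$ under (F) and Poisson$(m_a)$ under (P).

Let $Y_u=d\mathsf P_u/d\mathsf P_0$, and let $\mathsf P_\mu$ and $Y_\mu$ denote the mixtures over $u\sim\mu$. The expectation $\mathbb E_0Y_uY_{u'}$ equals $(1+4uu')^{m_a}$ under (F) and $e^{4m_auu'}$ under (P). In both cases it has the form $\sum_id_i(uu')^i$ with $0\le d_i\le(4m_a)^i/i!$.

We write $[x]$ for the point mass at $x$, and $\|\zeta\|$ for the total mass of $|\zeta|$.

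**Lemma 6.** *Let $b\ge20/\Delta$ and $W=\min\{1/2,\ b/(30m_a)\}$. Then $bW\ge10$. If two distributions $\mu,\nu$ on $[-W,W]$ have equal moments of all orders up to $bW$, and $\mu\{0\}\ge1/2$, then*
$$\chi^2(\mathsf P_\nu\|\mathsf P_\mu)\le\|\nu-\mu\|^2e^{-2\Lambda}/1000.$$

*Proof.* Since $Y_\mu\ge1/2$, the divergence is at most $2\mathbb E_0(Y_\nu-Y_\mu)^2\le2\|\nu-\mu\|^2\Sigma$, where the Poisson tail bound gives
$$\Sigma:=\sum_{i>bW}d_iW^{2i}\le(4em_aW/b)^{bW}.$$
As $\Lambda\ge1$, it suffices to show that $\Sigma\le e^{-10\Lambda}$.

If $b<15m_a$, then $b\ge20\sqrt{m_a\Lambda}$ under both schemes. So $bW=b^2/(30m_a)\ge10\Lambda$, and $\Sigma\le e^{-bW}$.

If $b\ge15m_a$, then $bW=b/2\ge10$. Under (F), $\Sigma=0$ because $bW>m_a$. Under (P), $b\ge20\Lambda/\ln(1+y)\ge20m_ay$. Hence $b/(2em_a)\ge1+y$, and $\Sigma\le(1+y)^{-b/2}\le e^{-10\Lambda}$. ∎

**Lemma 7.** *Suppose that $bW\ge1$.*

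1. *Let $\delta\in(0,1]$ and $x=\delta/(32b)$. Some signed measure $\zeta$ on $[-W,W]$ has the same moments of orders $1,\dots,\lfloor bW\rfloor$ as $[x]+[-x]$, with $\int|u|\,d|\zeta|\le\delta x$ and $\|\zeta\|\le\delta$.*
2. *Let $0<x\le W/2$ and $T\ge\max\{1,bx\}$. Some signed measure $\zeta$ on $[-W,W]$ has the same moments of these orders as $[x]$, with $\int u_+\,d|\zeta|\le e^{-15T}x$ and $1+\|\zeta\|\le e^{200T}$.*

*Proof.* Let $q$ be a real polynomial of degree at most $bW$, and let $\|q\|$ be its supremum norm on $[-W,W]$. Bernstein's inequality on ellipses gives $|q(z)|\le\|q\|e^{b|z|}$ for complex $z$. By Cauchy's estimate, $|q'|\le8b\|q\|$ on $[-1/b,1/b]$. Hence
$$\|q\|\le2\|q\|_I,\qquad I=\{u:\ 1/(16b)\le|u|\le W\}.$$

*Item 1.* We have $|q(x)-q(-x)|\le32bx\|q\|_I=\delta\|q\|_I$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varphi$ on $I$ with $\|\varphi\|\le\delta$ and $q(x)-q(-x)=\int q\,d\varphi$ for all such $q$. Take $d\zeta=(x/u)\,d\varphi$. The choice $q(u)=u^{i-1}$ gives the moments, and $|x/u|\le1$ on $I$ gives $\|\zeta\|\le\delta$.

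*Item 2.* Let $q_j$ be the Taylor polynomial of $q$ at $0$ of degree less than $j=\lceil85T\rceil$. Cauchy's estimate on $|z|=40x$ gives $|q-q_j|\le2e^{40T}20^{-j}\|q\|$ on $[-2x,2x]$. The extremal property of Chebyshev polynomials gives $|q_j(x)|\le10^j\|q_j\|_{[-2x,-x]}$. Therefore
$$|q(x)|\le10^j\|q\|_{[-2x,-x]}+8e^{40T}2^{-j}\|q\|_I\le10^j\|q\|_{[-2x,-x]}+e^{-15T}\|q\|_I.$$
By Hahn–Banach, $q(x)=\int q\,d(\varphi_1+\varphi_2)$ for all such $q$. Here $\varphi_1$ is carried by $[-2x,-x]$ with $\|\varphi_1\|\le10^j$, and $\varphi_2$ is carried by $I$ with $\|\varphi_2\|\le e^{-15T}$. Take $d\zeta=(x/u)\,d(\varphi_1+\varphi_2)$. Only $\varphi_2$ charges positive $u$, and $\|\zeta\|\le10^j+16Te^{-15T}$. ∎

### B.3 A Classification Problem with Two Coins per Subgroup

Let $G\subseteq\mathcal A$. Suppose that for $a\in G$ we have priors $\mu_a,\nu_a$ on $[-1/2,1/2]$ with
$$\chi^2(\mathsf P_{\nu_a}\|\mathsf P_{\mu_a})\le\kappa_a/100,\qquad0<\kappa_a\le1,\qquad\sum_{a\in G}\kappa_a\le K.\tag{11}$$
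Order $G$, and put $a$ in block $l$ if the cumulative sum of $\kappa$ up to $a$ lies in $(l-1,l]$. There are at most $K$ blocks, each with $\sum\kappa_a\le2$.

Let $V$ be uniform on $\{0,1\}^K$. Each subgroup has two coins, numbered $0$ and $1$. For $a$ in block $l$, coin $V_l$ has bias $u_a\sim\mu_a$ and the other has bias $u_a'\sim\nu_a$, all independently. Outside $G$, both biases are $0$.

To draw an example of subgroup $a$, toss a uniformly chosen coin $j$. Output $((a,1),1-j)$ on heads and $((a,0),0)$ on tails. The class consists of the $2^K$ hypotheses $h_V$, which predict $V_l$ at $(a,1)$ for $a$ in block $l$, and $0$ elsewhere.

The correct hypothesis has $L_a=1/4+u_a/2$. Let $q_a$ be the probability that the learned predictor outputs $1-V_l$ at $(a,1)$. That predictor has $L_a\ge1/4+v_a/2$, where $v_a=q_au_a'+(1-q_a)u_a$ on $G$ and $v_a=0$ elsewhere. Its expected excess risk is thus at least
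$$\tfrac12\,\mathbb E\big[\mathcal R(v)-\mathcal R(u)\big].\tag{12}$$

We may give the learner a full sequence of tosses of each coin, as in Section B.2, since $S$ can be simulated from these. For either value of $V_l$, the tosses of block $l$ are within KL divergence $1/50$ of the law under which both coins have prior $\mu_a$. The two laws are therefore within total variation $1/5$, and the other blocks carry no information on $V_l$. Both the prediction at $(a,1)$ and its most likely value are tests of $V_l$. Hence
$$\mathbb Eq_a\ge2/5,\qquad\mathbb P(q_a\ge1/2)\ge2/5\qquad(a\in G).\tag{13}$$

### B.4 Choosing the Subgroups

If $w_a\Delta_a\ge\varepsilon/5$ for some $a$, then $v=\Delta_a\mathbf 1_{\{a\}}$ shows that $r_1\ge\varepsilon/5$, and Section B.1 suffices.

Otherwise, each term of (2) is at most $w_a\Delta_a/\varepsilon<1/5$. We can then split $\mathcal A$ into two sets that each contribute at least $2/5$. One of them, $\mathcal A_0$, has $\pi(\mathcal A_0)\le1/2$.

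For $v$ supported on $\mathcal A_0$, the complement can absorb the normalization of $\rho$. For the CVaR with $\alpha\le1/2$, this gives
$$\mathcal C(v)=\max\Big\{\sum_{a\in\mathcal A_0}\rho_av_a:\ 0\le\rho\le w,\ \rho(\mathcal A_0)\le1\Big\}.\tag{14}$$
Under the assumption of item 3, we may take $\rho_a=\pi_a(1+\gamma\operatorname{sign}v_a)$ on $\mathcal A_0$. Hence
$$\sum_a\pi_a(v_a+\gamma|v_a|)\le\mathcal R(v)\le\sum_a\frac{\pi_a}\alpha|v_a|.\tag{15}$$

### B.5 Hiding the Spread

This section proves item 3. It also proves item 2 when the subgroups of $\mathcal A_0$ with $J_a\le1$ contribute at least $1/5$ to (2).

In both situations, choose $G\subseteq\mathcal A_0$ greedily so that
$$\varepsilon/5\le\sum_Gw_a\Delta_a\le2\varepsilon/5.$$
For item 2, choose $G$ among the subgroups with $J_a\le1$. These have $\Delta_a\ge\varepsilon$, so $w(G)\le1$.

By (14) and (15), every $v$ supported on $G$ satisfies
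$$\sum_a\omega_a(A_1v_a+A_2|v_a|)\le\mathcal R(v)\le\sum_a\omega_a|v_a|,$$
where $(\omega,A_1,A_2)$ is $(w,\frac12,\frac12)$ for item 2 and $(\pi/\alpha,\alpha,\alpha\gamma)$ for item 3.

Let $\delta=A_2/30$. For $a\in G$, take $b=20/\Delta_a$, the $W$ of Lemma 6, and the measure $\zeta=\zeta^+-\zeta^-$ of Lemma 7(1). Thus $x_a=\delta\Delta_a/640$. Define $\mu_a$ and $\nu_a$ by completing
$$\tfrac16\zeta^+\qquad\text{and}\qquad\tfrac16\big([x_a]+[-x_a]+\zeta^-\big)$$
to probability measures with an atom at $0$. Both atoms have mass at least $1/2$, so $\|\nu_a-\mu_a\|\le1$. By Lemma 6 and (4), condition (11) holds with $\kappa_a=e^{-2\Lambda_a}$.

Let $\sigma_a=\pm1$ if $u_a'$ is drawn from the component $[\pm x_a]$, and $\sigma_a=0$ otherwise. By Lemma 7,
$$\mathbb E|v_a-x_aq_a\sigma_a|\le\mathbb E|u_a'-x_a\sigma_a|+\mathbb E|u_a|\le\delta x_a/6.$$
Conditioning on $\sigma_a=1$, or on $\sigma_a=-1$, changes the joint law of $V$ and the tosses in total variation by at most
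$$2\,\mathrm{TV}(\mathsf P_{x_a},\mathsf P_0)+\|\zeta\|/6\le\big(e^{4m_ax_a^2}-1\big)^{1/2}+\delta/6\le\delta.$$
With (13), this gives $\mathbb E[q_a\sigma_a]\ge-\delta/3$ and $\mathbb E[q_a|\sigma_a|]\ge(2/5-\delta)/3$. Therefore
$$\mathbb Ev_a\ge-\frac{\delta x_a}2,\qquad\mathbb E|v_a|\ge\Big(\frac2{15}-\frac\delta2\Big)x_a,\qquad\mathbb E|u_a|\le\frac{\delta x_a}6.$$
Since $\omega\ge w$,
$$\mathbb E[\mathcal R(v)-\mathcal R(u)]\ge\Big(\frac{2A_2}{15}-2\delta\Big)\sum_G\omega_ax_a\ge cA_2^2\,\varepsilon.$$
By (12), this is the claimed bound in both situations.

### B.6 Hiding a Rare Tail

It remains to prove item 2 when the subgroups of $\mathcal A_0$ with $J_a>1$ contribute at least $1/5$. Then, for some $J\in\{1,2,4,\dots\}$, the set
$$G_0=\{a\in\mathcal A_0:\ J<J_a\le2J\}$$
has $w(G_0)\ge e^J/10$. Otherwise the contribution would be less than $\sum_{l\ge0}2^{-l}/10$. On $G_0$, the inequality $J_a>1$ and (3) give $\Delta_a\le2\varepsilon$.

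**The priors.** Set
$$x=\frac\varepsilon{40\cdot422},\qquad T=1+\frac J{422},\qquad p=e^{-411T},\qquad p'=e^{-422T}=e^{-422-J}.$$
Since $w_a\le1$, we can choose $G\subseteq G_0$ with $\vartheta:=p'w(G)\in[e^{-422}/10,\ 1]$.

For $a\in G$, take $b=\max\{20/\Delta_a,\ 60m_ax\}$ and the $W$ of Lemma 6. Then $x\le W/2$ and $60m_ax^2\le bx\le T$. With $\zeta$ from Lemma 7(2), define $\mu_a$ and $\nu_a$ by completing
$$p\,\zeta^+\qquad\text{and}\qquad p\,\big([x]+\zeta^-\big)$$
with an atom at $0$. We have $\|\nu_a-\mu_a\|^2\le4p^2e^{400T}=4p'$. By Lemma 6 and (4), condition (11) holds with $\kappa_a=p'e^{-2\Lambda_a}/2\le Kp'w_a$.

**The correct hypothesis.** By (14),
$$\mathbb E\,\mathcal C(u)\le\sum_Gw_a\mathbb E(u_a)_+\le w(G)\,p\,e^{-15T}x\le\vartheta x/50.$$

**The learner.** Let $B_a=\mathbf 1\{(u_a,u_a')=(0,x)\}$. Condition on $V$, the tosses and the learner's randomness. The $B_a$ are then independent, and Bayes' formula bounds their means from below by
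$$\frac p2\cdot\frac{Y_x'}{Y_{\mu_a}Y'_{\nu_a}},$$
where primes refer to the tosses of the coin with bias $u_a'$.

Under both schemes, direct computation gives $\mathbb E_0[1/Y_x]\le\exp\big(4m_ax^2/(1-4x^2)\big)\le e^T$. If both coins were fair, Markov's inequality would give $Y_{\mu_a}Y'_{\nu_a}\le100$ and $1/Y_x'\le100e^T$ with probability at least $0.98$. The actual law of the tosses is within total variation $pe^{200T}\le0.01$ of that of two fair coins. So, with probability at least $0.97$, the conditional mean of $B_a$ is at least $pe^{-T}/20000\ge p'$.

Let $G'$ be the set of $a\in G$ for which this holds and $q_a\ge1/2$. It is determined by the conditioning, and (13) gives $\mathbb E\,w(G')\ge w(G)/3$. If $a\in G'$ and $B_a=1$, then $v_a\ge x/2$. By (14),
$$\mathcal C(v)\ge\frac x2\min\Big\{1,\sum_{a\in G'}w_aB_a\Big\}\ge\frac x2\Big(1-\prod_{a\in G'}(1-w_aB_a)\Big).$$
Since $p'w(G')\le1$, the conditional mean of the right side is at least
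$$\frac x2\big(1-e^{-p'w(G')}\big)\ge\frac x4\,p'w(G').$$
Thus $\mathbb E\,\mathcal C(v)\ge\vartheta x/12$. By (12), $\mathfrak M(K)\ge\vartheta x/40\ge c\,\varepsilon$. ∎

## C PROOF OF COROLLARY 1

By Theorem 2, it suffices to evaluate $r$. Let $k=m/n$ and $\kappa=\ln(e/\alpha)\asymp\ln(1/\alpha)$. Here $w_a=1/(\alpha n)$.

Cauchy–Schwarz gives $r_1\le\min\{1,\sqrt{K/(\alpha m)}\}$. A vector that is constant on $\lceil\alpha n\rceil$ subgroups and zero elsewhere attains this order.

Write $\Delta(\Lambda)$ for the resolution as a function of $\Lambda\ge1$. It is nonincreasing and $\Lambda\Delta(\Lambda)$ is nondecreasing. Changing $\Lambda$ by a constant factor therefore changes $\Delta$ by at most that factor.

Equation (2) reads $Je^J=1/\alpha$, so $J\asymp\kappa$. For $\varepsilon=\min\{1,r_2\}$ and the corresponding $\Lambda$, we get
$$\varepsilon\asymp\min\big\{1,\ \sqrt{\kappa/k},\ \kappa\Delta(\Lambda)\big\}\asymp\min\big\{1,\ \kappa\Delta(\max\{\kappa,\Lambda\})\big\}.$$
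The second step uses $\min\{1,\kappa\Delta(\kappa)\}\asymp\min\{1,\sqrt{\kappa/k}\}$, which holds under both schemes.

The first step and (3) also give $c/\Lambda\le\varepsilon\sqrt{1+k}\le C\sqrt\kappa$. Therefore
$$\big|\Lambda-\ln(e+\alpha n/K)\big|\le C+\ln\max\{\kappa,\Lambda\}.$$
It follows that $\max\{\kappa,\Lambda\}\asymp\ln(1/\alpha)+\ln(e+\alpha n/K)=\bar\Lambda$. Substituting the two definitions of $\Delta$ gives the result. ∎
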